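\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sop}{\mathrm{sp}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Counting the Critical Points of Augmented Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuehn and Kuntz showed that the input-output map of a smooth multilayer perceptron with
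strictly monotone activation generically has no critical point if the network is
non-augmented, and is generically a Morse function if it is augmented. They asked for
estimates of the number of critical points. We study this number for networks with $n$
inputs, scalar output and one hidden layer of $m>n$ neurons. For every sigmoidal activation
function satisfying two mild tail conditions, including $\tanh$, $\arctan$ and the logistic
function, we construct a network with at least
\[
2^n\binom{m-1}{n}
\]
non-degenerate critical points, of which at least $\binom{m-1}{n}$ are local minima. For
$\arctan$, we prove that the first number is the exact maximum for all $n$ and $m$. For
$\tanh$, we prove that it is the exact maximum if $m=n+1$. Hence, a single extra $\tanh$
neuron can create $2^n$ non-degenerate critical points, and never more. For soft-plus, the
corresponding maximum is only $n+1$. For a fixed number $k=m-n\geq 2$ of extra neurons, the
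maximum has order $n^k$ for soft-plus, and lies between the orders $2^nn^{k-1}$ and $2^nn^k$
for $\tanh$. None of the upper bounds restricts the weights.
\end{abstract}

\noindent{\small\textbf{Keywords: neural networks, Morse functions, critical points,
augmentation, fewnomials}}

\tableofcontents

\section{Introduction}

A feed-forward neural network builds a function by alternating affine maps with a non-linear
activation function $\sigma$. The basic case is the multilayer perceptron (MLP) with one
hidden layer,
\begin{equation}\label{eq:network}
\Phi:\R^n\to\R,\qquad
\Phi(x)=\widetilde W\sigma(Wx+b)+\tilde b=\sum_{i=1}^m c_i\,\sigma(w_i\cdot x+b_i)+\tilde b,
\end{equation}
where $W\in\R^{m\times n}$ has rows $w_i$ and $\widetilde W=(c_1,\dots,c_m)$. The network is
called augmented if $m>n$, and we refer to $k=m-n$ as the number of extra neurons. The
critical points of $\Phi$ with respect to the input $x$ describe the geometry of the
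represented function: they include its peaks, valleys and passes.
\medskip

Building on work of Kurochkin \cite{Kurochkin}, Kuehn and Kuntz \cite{KK} classified MLPs and
neural ODEs by the existence and regularity of these points. For $C^2$ activation functions
with non-vanishing derivative, a non-augmented MLP with full rank weight matrices has no
critical point \cite[Theorem 3.16]{KK}. An augmented MLP can have one
\cite[Theorem 3.18]{KK}, and is a Morse function for almost all weights
\cite[Theorem 3.22]{KK}. Related obstructions for residual networks are studied in
\cite{KKW}. The outlook of \cite{KK} asks for quantitative global estimates of the number of
critical points. In this work, we give such estimates for \eqref{eq:network}, and in several
cases the exact maximum.

Earlier quantitative results mostly concern related quantities. Bianchini and Scarselli
\cite{BS} bounded the Betti numbers of decision regions, polynomially in $m$ for $\arctan$
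and exponentially for $\tanh$; see \cite{Gharesifard} for recent Pfaffian bounds. Lezeau and
Lotz \cite{LL} applied Bernstein's theorem to decision boundaries of logistic networks with
rational inner weights. Di Lillo \cite{DiLillo} studied the expected number of critical
points of random networks. For $n=1$ and the error function, a network has at most $2(m-1)$
non-degenerate critical points, by a result of Kalai, Moitra and Valiant on sums of Gaussians
\cite{KMV}. We are not aware of an earlier exact count for general $n$.

The usual way to produce many critical points is to add functions of separate coordinates. If
each neuron depends on one coordinate only, there is no non-degenerate critical point for
$m<2n$, and for $\arctan$ there are at most $(2m/n)^n$. The maximum found here exceeds this
value by the factor $n^n/n!$ as $m\to\infty$. Our construction adds one steep neuron at a
time. A steep neuron preserves the old critical points. It also turns each critical point of
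the restriction to its hyperplane into two new ones, but only if the normal derivative has
the right sign. The main step is to obtain the right sign at all these points simultaneously,
which we achieve by an induction along a whole flag of subspaces.

Several ingredients are classical. The recursion has the form of the deletion--restriction
rule for hyperplane arrangements \cite{Zaslavsky}, and $\binom{m-1}{n}$ is also the number of
critical points of a product of positive powers of $m$ generic affine functions
\cite{Varchenko}. Thin ridges along hyperplanes were used in \cite{AEH} to construct Gaussian
mixtures with many modes. The dual equations in Section~\ref{sec:upper} and the estimate in
the appendix adapt the fewnomial methods of Khovanskii \cite{Khovanskii} and of Bihan and
Sottile \cite{BihanSottile}. Our soft-plus bounds parallel the results in \cite{Bihan,BRS}.
For $\tanh$ and $m=n+1$, these methods lose a factor of order $n$, and we use the argument
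principle instead.
\medskip

In Section~\ref{sec:overview}, we state the results, collect them in Table~\ref{tab:results}
and discuss their implications for MLPs of any depth. Section~\ref{sec:lower} contains the
construction for sigmoidal activation functions. In Section~\ref{sec:upper}, we derive the
dual equations and use them for $\arctan$, $\tanh$ and soft-plus. A technical counting lemma
is postponed to Appendix~\ref{app:rolle}.

\section{Overview and Results}\label{sec:overview}

\subsection{The Maximal Number of Critical Points}

A critical point is non-degenerate if the Hessian matrix is invertible there. Its index is
the number of negative eigenvalues of the Hessian. Throughout, $n\geq1$.

\begin{definition}[Critical Point Count]
For $\sigma\in C^2(\R,\R)$, let $N_\sigma(n,m)$ be the supremum, over all weights and biases,
of the number of non-degenerate critical points of \eqref{eq:network} in $\R^n$. The number
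$N^+_\sigma(n,m)$ is defined in the same way for the functions $\Phi(x)+v\cdot x$,
$v\in\R^n$, that is, for networks with an additional linear term.
\end{definition}

\begin{definition}[Sigmoidal Activation Function]\label{def:sigmoidal}
We call $\sigma\in C^2(\R,\R)$ sigmoidal if $\sigma'>0$ and
\[
z^2\sigma''(z)\to0,\qquad (1/\sigma')'(z)\to\pm\infty\qquad\text{as } z\to\pm\infty.
\]
\end{definition}

Examples are $\tanh$, $\arctan$, the logistic function, the error function and
$z/\sqrt{1+z^2}$. The logistic function differs from $\tanh$ by affine changes of argument
and value, so every count stated for $\tanh$ also applies to it. The soft-plus function
$\sop(z)=\ln(1+e^z)$ is not sigmoidal. Our main result is the following construction.

\begin{theorem}[Lower Bound]\label{th:lower}
Let $\sigma$ be sigmoidal and $m>n$. There is a network
$\Phi(x)=\sum_{i=1}^m\sigma(w_i\cdot x)$ which, for every $j\in\{0,\dots,n\}$, has at least
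$\binom nj\binom{m-1}{n}$ non-degenerate critical points of index $j$. In particular,
\[
N_\sigma(n,m)\geq 2^n\binom{m-1}{n}.
\]
With a linear term, it holds $N_\sigma^+(n,m)\geq 2^n\binom{m}{n}$.
\end{theorem}

The first bound cannot be improved for the class of sigmoidal functions, for any pair
$(n,m)$.

\begin{theorem}[Exact Counts]\label{th:exact}
For all $m>n\geq1$ it holds
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item $N_{\arctan}(n,m)=2^n\binom{m-1}{n}$,
\item $N_{\tanh}(n,n+1)=2^n$,
\item $N_{\sop}(n,n+1)=n+1$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Several Extra Neurons]\label{th:several}
Let $k\geq1$ and $m=n+k$. Then
\begin{gather*}
2^n\binom{n+k-1}{k-1}\leq N_{\tanh}(n,m)\leq N^+_{\tanh}(n,m)\leq 2^{k(k+1)/2}(3m)^k\,2^n,\\
\bigl(\lfloor n/k\rfloor+1\bigr)^k\leq N_{\sop}(n,m)\leq 2^{k(k+1)/2}(2m)^k .
\end{gather*}
Together with Theorem~\ref{th:lower}, this gives $N^+_{\tanh}(n,n+k)=\Theta(2^nn^k)$ and
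$N_{\sop}(n,n+k)=\Theta(n^k)$ for fixed $k$ and $n\to\infty$.
\end{theorem}

For $\tanh$ without a linear term and fixed $k\geq2$, our two bounds differ by a factor of
order $n$. We do not close this gap.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
\textbf{Activation} & \textbf{One extra neuron} & \textbf{$k$ extra neurons}\\ \hline
any sigmoidal & $\geq 2^n$ & $\geq 2^n\binom{n+k-1}{k-1}$\\
$\arctan$ & $2^n$ & $2^n\binom{n+k-1}{k-1}$\\
$\tanh$, logistic & $2^n$ & $\Omega(2^nn^{k-1})$ and $O(2^nn^k)$\\
soft-plus & $n+1$ & $\Theta(n^k)$
\end{tabular}
\caption{The maximal number $N_\sigma(n,n+k)$ of non-degenerate critical points. The implied
constants depend only on $k$.}
\label{tab:results}
\end{table}

\subsection{Implications for Augmented Multilayer Perceptrons}

We frequently use the following standard consequence of the inverse function theorem. A zero
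of a map is called non-degenerate if the Jacobian matrix is invertible there.

\begin{lemma}[Persistence]\label{lem:persist}
Let $p$ be a non-degenerate zero of a $C^1$ map $G:\R^d\supset U\to\R^d$, and let
$G_\kappa\to G$ in $C^1$ near $p$ as $\kappa\to\infty$. For large $\kappa$, the map
$G_\kappa$ has a non-degenerate zero $p_\kappa$, with $p_\kappa\to p$ and
$DG_\kappa(p_\kappa)\to DG(p)$.
\end{lemma}

In particular, finitely many non-degenerate critical points persist, with their indices,
under small changes of the weights and biases. The networks of Theorem~\ref{th:lower} are
therefore not confined to the zero set that is excluded in \cite{KK}.

\begin{corollary}\label{cor:deep}
Let $\mathcal X\subset\R^n$ be open and non-empty, and let $\sigma$ be sigmoidal. Consider a
scalar MLP architecture of any depth with activation function $\sigma$. Assume that $\sigma$
is applied to some layer of width $m>n$, and that all earlier layers have width at least $n$.
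\begin{enumerate}[label=(\alph*),font=\normalfont]
\item On a non-empty open set of parameters, the network has at least $2^n\binom{m-1}{n}$
non-degenerate critical points in $\mathcal X$.
\item If there is only one hidden layer, and $\sigma=\arctan$ or
$(\sigma,m)=(\tanh,n+1)$, then almost every network has at most $2^n\binom{m-1}{n}$ critical
points in $\mathcal X$. Equality holds on a set of positive Lebesgue measure.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\Phi$ from Theorem~\ref{th:lower} and change the input affinely so that the constructed
critical points lie in $\mathcal X$. Suppose for the moment that all other layers have the
identity as activation function. Then the earlier layers can pass on $x$, the distinguished
layer can compute $\Phi(x)$, and the later layers can pass on this scalar. Now replace the
identity by $(\sigma(\eta z)-\sigma(0))/(\eta\sigma'(0))$, which is realized with $\sigma$ by
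changing weights and biases. This function tends to $z$ in $C^2$ on compact sets as
$\eta\to0$, so (a) follows from Lemma~\ref{lem:persist}. In (b), almost every network has
only non-degenerate critical points by \cite[Theorem 3.22]{KK}. The claim follows from (a)
and Theorem~\ref{th:exact}.
\end{proof}

\section{Construction of Critical Points}\label{sec:lower}

In this section, $\sigma$ is sigmoidal. Since $(1/\sigma')'=-\sigma''/\sigma'^2$,
Definition~\ref{def:sigmoidal} implies
\begin{equation}\label{eq:tails}
z\sigma'(z)\to0,\qquad z^2\sigma''(z)\to0,\qquad \frac{\sigma'(z)^2}{\sigma''(z)}\to0
\qquad\text{as }|z|\to\infty,
\end{equation}
and $z\sigma''(z)<0$ for large $|z|$. Hence, $\sigma'$ has two $C^1$ inverse branches
$\zeta_\pm$, defined for small positive arguments, with $\zeta_\pm(y)\to\pm\infty$ as
$y\to0$.

\subsection{Adding a Steep Neuron}

We write $x=(x',x_r)\in\R^{r-1}\times\R$. By convention, the only point of $\R^0$ is a
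non-degenerate critical point of index $0$ of every function on $\R^0$.

\begin{lemma}\label{lem:steep}
Let $r\geq1$, $F\in C^2(\R^r,\R)$ and $s\in\{\pm1\}$, and let $u:\R^{r-1}\to\R$ be linear.
For $\kappa>0$ define
\[
F_\kappa(x)=F(x)+\sigma\bigl(u(x')+s\kappa x_r\bigr).
\]
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item Let $p$ be a non-degenerate critical point of $F$ with $p_r\neq0$. For large $\kappa$,
the function $F_\kappa$ has a non-degenerate critical point of the same index, which tends to
$p$.
\item Let $p=(p',0)$, where $p'$ is a non-degenerate critical point of $F(\cdot,0)$ of index
$j$, and assume $s\,\partial_rF(p)<0$. For large $\kappa$, the function $F_\kappa$ has two
non-degenerate critical points, of indices $j$ and $j+1$. Both tend to $p$ and have non-zero
last coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z=u(x')+s\kappa x_r$. In case (a), $|z|\geq c\kappa$ holds near $p$ for some $c>0$ and
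all large $\kappa$, while $|\nabla z|=O(\kappa)$. The first and second derivatives of
$\sigma(z)$ with respect to $x$ are therefore $O(|z\sigma'(z)|)$ and $O(|z^2\sigma''(z)|)$.
By \eqref{eq:tails}, they tend to zero uniformly near $p$, and Lemma~\ref{lem:persist}
applies.

In case (b), write $z=\kappa\,\nu_\kappa\cdot x$, so that $\nu_\kappa\to s\mathrm e_r$, where
$\mathrm e_r$ is the last unit vector. Let $\tau_0=-s\,\partial_rF(p)>0$. Fix one of the
branches $\zeta=\zeta_\pm$ and define $g_\kappa(\tau)=\zeta(\tau/\kappa)/\kappa$ for $\tau$
near $\tau_0$. For $\xi=\zeta(\tau/\kappa)$ we have $\kappa=\tau/\sigma'(\xi)$, and thus
\[
g_\kappa(\tau)=\frac{\xi\sigma'(\xi)}{\tau},\qquad
g_\kappa'(\tau)=\frac{1}{\kappa^2\sigma''(\xi)}=\frac{\sigma'(\xi)^2}{\tau^2\sigma''(\xi)}.
\]
By \eqref{eq:tails}, $g_\kappa\to0$ in $C^1$ near $\tau_0$. Consequently, the system
\begin{equation}\label{eq:lagrange}
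\nabla F(x)+\tau\nu_\kappa=0,\qquad \nu_\kappa\cdot x-g_\kappa(\tau)=0
\end{equation}
converges in $C^1$ near $(p,\tau_0)$ to the system $\nabla F(x)+\tau s\mathrm e_r=0$,
$sx_r=0$. The latter has the solution $(p,\tau_0)$. Its Jacobian determinant there is
$-\det H'\neq0$, where $H'$ is the Hessian of $F(\cdot,0)$ at $p'$ (for $r=1$, read
$\det H'=1$). By Lemma~\ref{lem:persist}, the system \eqref{eq:lagrange} has a solution
$(p_\kappa,\tau_\kappa)\to(p,\tau_0)$.

At this solution $z=\zeta(\tau_\kappa/\kappa)$, so $\kappa\sigma'(z)=\tau_\kappa$ and
$\nabla F_\kappa(p_\kappa)=\nabla F(p_\kappa)+\tau_\kappa\nu_\kappa=0$. The Hessian is
\[
H_{F_\kappa}(p_\kappa)=H_F(p_\kappa)+\frac{\nu_\kappa\nu_\kappa^\top}{g_\kappa'(\tau_\kappa)}.
\]
Its restriction to $\nu_\kappa^\perp$ converges to $H'$, so it is non-degenerate of index $j$
for large $\kappa$. The Schur complement in the direction $\nu_\kappa$ is
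$|\nu_\kappa|^4/g'_\kappa(\tau_\kappa)+O(1)$. It tends to $-\infty$ for $\zeta_+$ and to
$+\infty$ for $\zeta_-$. The two branches thus give non-degenerate critical points of indices
$j+1$ and $j$. Finally, $s\kappa x_r=z-u(x')$ is non-zero at $p_\kappa$, since $|z|\to\infty$
and $u(x')$ stays bounded.
\end{proof}

\subsection{Induction along a Flag of Subspaces}

For $r\in\{0,\dots,n\}$, let $V_r=\R^r\times\{0\}\subset\R^n$. We construct critical points
on all subspaces $V_r$ at the same time. The $r$-th weight of a new neuron has two tasks: it
makes the neuron steep on $V_r$, and it fixes the sign of the derivative $\partial_r$ at the
critical points on $V_{r-1}$. This sign is what the next neuron needs.

\begin{proposition}\label{prop:flag}
Let $F_1\in C^2(\R^n,\R)$ satisfy $\partial_1F_1(0)>0$. There are vectors
$w_2,w_3,\ldots\in\R^n$ such that the functions
\[
F_m(x)=F_1(x)+\sum_{i=2}^m\sigma(w_i\cdot x),\qquad m\geq1,
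\]
have the following property. For each $r\in\{0,\dots,n\}$, there is a finite set
$C_{m,r}\subset V_r$ of non-degenerate critical points of $F_m|_{V_r}$ such that
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item for each $j$, exactly $\binom rj\binom{m-1}{r}$ points of $C_{m,r}$ have index $j$,
\item $x_r\neq0$ on $C_{m,r}$, if $r\geq1$,
\item $(-1)^{m-1}\partial_{r+1}F_m>0$ on $C_{m,r}$, if $r<n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $m=1$, take $C_{1,0}=\{0\}$ and $C_{1,r}=\varnothing$ for $r\geq1$. Assume that the
statement holds for $m$. Put $s=(-1)^m$ and $w_{m+1}=s(\kappa_1,\dots,\kappa_n)$. We choose
the numbers $\kappa_1,\dots,\kappa_n>0$ one after the other. The restriction
$F_{m+1}|_{V_r}$ depends only on $\kappa_1,\dots,\kappa_r$, so later choices do not affect
it. We start with $C_{m+1,0}=\{0\}$.

Let $r\geq1$, and assume that $\kappa_1,\dots,\kappa_{r-1}$ and $C_{m+1,r-1}$ are fixed. We
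apply Lemma~\ref{lem:steep} with
\[
F=F_m|_{V_r},\qquad u(x')=s\sum_{l<r}\kappa_lx_l,\qquad \kappa=\kappa_r .
\]
By (ii), part (a) applies to every point of $C_{m,r}$. By (iii), we have
$s\,\partial_rF_m<0$ on $C_{m,r-1}$, so part (b) applies to every point of $C_{m,r-1}$. These
two sets are disjoint by (ii). For large $\kappa_r$, the resulting critical points of
$F_{m+1}|_{V_r}$ are therefore distinct, and they have $x_r\neq0$. Let $C_{m+1,r}$ be the set
of these points. The number of those with index $j$ is
\[
\binom rj\binom{m-1}{r}+\left[\binom{r-1}{j}+\binom{r-1}{j-1}\right]\binom{m-1}{r-1}
=\binom rj\binom mr .
\]
This proves (i) and (ii) for $C_{m+1,r}$. At each of the finitely many points
$p=(p',0)\in C_{m+1,r-1}$, it holds
\[
s\,\partial_rF_{m+1}(p)=s\,\partial_rF_m(p)+\kappa_r\,\sigma'\bigl(u(p')\bigr).
\]
Here, $p$ and $u$ do not depend on $\kappa_r$, and $\sigma'>0$. The right-hand side is thus
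positive for large $\kappa_r$, which is (iii) for $C_{m+1,r-1}$. We fix $\kappa_r$ large
enough for all these requirements and continue until $r=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Proposition~\ref{prop:flag} with $F_1(x)=\sigma(x_1)$ and take $\Phi=F_m$, $r=n$. For
the statement with a linear term, use $F_1(x)=x_1$ and take $F_{m+1}$, which has $m$ neurons.
\end{proof}

\begin{example}
Let $n=2$. The function $F_2$ is non-augmented and has no critical point, but its restriction
to the $x_1$-axis has two. The third neuron turns them into four critical points in the
plane, and raises the number on the axis to four. The fourth neuron keeps the four points in
the plane and turns the four points on the axis into eight more. Thus, $F_4$ has at least
three local minima, six saddles and three local maxima. For $\arctan$,
Theorem~\ref{th:exact} shows that no network with four neurons has more than these twelve
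non-degenerate critical points.
\end{example}

\section{Upper Bounds and Sharpness}\label{sec:upper}

\subsection{The Dual Equations}

By Lemma~\ref{lem:persist}, it suffices to prove an upper bound for a dense set of
parameters. We assume from now on that $W$ has rank $n$ and that all $c_i$ are non-zero. Let
the columns of $A\in\R^{m\times k}$ be a basis of $\ker W^\top$, and put $\beta=A^\top b$.
The map $x\mapsto z=Wx+b$ is a bijection from $\R^n$ onto $\{z:A^\top z=\beta\}$, and
\begin{equation}\label{eq:gradient}
\nabla\Phi(x)=W^\top\bigl(c_i\sigma'(z_i)\bigr)_{i=1}^m,\qquad
H_\Phi(x)=W^\top DW,\qquad D=\diag\bigl(c_i\sigma''(z_i)\bigr).
\end{equation}
Hence, the critical points correspond bijectively to the solutions $(z,t)\in\R^m\times\R^k$
of
\begin{equation}\label{eq:dual}
c_i\sigma'(z_i)=(At)_i\quad(i=1,\dots,m),\qquad A^\top z=\beta .
\end{equation}
For $k=1$, the matrix $A$ is a vector $a\in\R^m$, and $t,\beta$ are scalars. After a further
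small change of $W$, we may then assume that
\begin{equation}\label{eq:generic}
a_i\neq0\ \text{ for all } i,\qquad a\cdot\eps\neq0\ \text{ for all }\eps\in\{\pm1\}^m .
\end{equation}
If $k=1$ and a critical point exists, then \eqref{eq:dual} and $\sigma'>0$ show that all
quotients $a_i/c_i$ have the same sign. Replacing $a$ by $-a$ if necessary, we take them to
be positive. Then $t>0$ at every solution.

\subsection{The Arctangent}

We use the bihomogeneous B\'ezout theorem \cite{MS}: a system of $p+q$ equations of bidegree
$(d,e)$ on $\mathbb P^p(\C)\times\mathbb P^q(\C)$ has at most $\binom{p+q}{p}d^pe^q$ isolated
solutions.

\begin{proof}[Proof of Theorem~\ref{th:exact}(a)]
The lower bound is Theorem~\ref{th:lower}. For the upper bound, put
\[
Q_i(x,t)=c_i^{-1}\bigl(1+(w_i\cdot x+b_i)^2\bigr)(At)_i .
\]
Since $\sigma'(z)=1/(1+z^2)$, the equations \eqref{eq:dual} read $Q_1=\dots=Q_m=1$. A
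critical point $x^*$ thus gives a solution $(x^*,[t^*])\in\C^n\times\mathbb P^{k-1}(\C)$ of
\begin{equation}\label{eq:bezout}
Q_i(x,t)=Q_m(x,t),\qquad i=1,\dots,m-1 .
\end{equation}
Near this solution, $Q_m\neq0$, so we can normalize $t$ by $Q_m=1$. Then \eqref{eq:bezout} is
equivalent to \eqref{eq:dual} over $\C$. It says that $x$ is a zero of the rational map
$\nabla\Phi$, and it determines $t$ from $x$. If $x^*$ is non-degenerate, it is an isolated
complex zero of $\nabla\Phi$, so $(x^*,[t^*])$ is an isolated solution of \eqref{eq:bezout}.
After homogenizing in $x$, the system consists of $m-1=n+(k-1)$ equations of bidegree $(2,1)$
on $\mathbb P^n(\C)\times\mathbb P^{k-1}(\C)$. It has at most $2^n\binom{m-1}{n}$ isolated
solutions.
\end{proof}

\subsection{The Hyperbolic Tangent with One Extra Neuron}

For $\tanh$, the equations are transcendental and B\'ezout's theorem does not apply. With one
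extra neuron, however, all pre-activations $z_i$ reach the lines
$\operatorname{Im}z_i=\pm\pi/2$ simultaneously when the dual variable is continued into the
complex plane. This allows us to count the solutions by the argument principle.

\begin{proof}[Proof of Theorem~\ref{th:exact}(b)]
The lower bound is Theorem~\ref{th:lower}. Let $m=n+1$ and assume that a critical point
exists. Put $\lambda_i=\sqrt{c_i/a_i}>0$ and $\rho=t^{-1/2}$. As $\sigma'=\cosh^{-2}$, the
equations \eqref{eq:dual} become
\begin{equation}\label{eq:cosh}
\cosh z_i=\lambda_i\rho\quad(i=1,\dots,m),\qquad a\cdot z=\beta,\qquad \rho>0 .
\end{equation}
For $\omega\in\C\setminus(-\infty,-1]$, the solutions of $\cosh\xi=\omega$ in the strip
$|\operatorname{Im}\xi|<\pi$ form a pair $\pm\xi$, and $\xi^2$ is a holomorphic function of
$\omega$. Let $\pm\xi_i(\rho)$ be this pair for $\omega=\lambda_i\rho$, and define
\[
P(\rho)=\prod_{\eps\in\{\pm1\}^m}\Bigl(\sum_{i=1}^m\eps_ia_i\xi_i(\rho)-\beta\Bigr).
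\]
The product is invariant under each change of sign $\xi_i\mapsto-\xi_i$, so it is a
polynomial in $\xi_1^2,\dots,\xi_m^2$. Hence, $P$ is well defined and holomorphic in a
neighborhood of the closed half-plane $\operatorname{Re}\rho\geq0$.

Each value $P(1/\lambda_i)$ is a non-zero polynomial in $\beta$. After a small change of $b$,
we may assume $P(1/\lambda_i)\neq0$ for all $i$. Near every other point $\rho>0$, the $\xi_i$
have holomorphic branches with $\xi_i\neq0$. A solution $(z,\rho)$ of \eqref{eq:cosh} then
has the form $z_i=\eps_i\xi_i(\rho)$ for a unique $\eps$, and the corresponding factor of $P$
vanishes at $\rho$. Different critical points give different pairs $(\rho,\eps)$. Their
number is therefore at most the number of zeros of $P$ in $\operatorname{Re}\rho>0$, counted
with multiplicity.

We estimate the change of $\arg P$ along the boundary of the half-disc $|\rho|\leq R$,
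$\operatorname{Re}\rho\geq0$. For $\rho=\mathrm iy$ with $y\in\R$, we can take
$\xi_i=\arsinh(\lambda_iy)+\mathrm i\pi/2$. The factor belonging to $\eps$ then has the
constant imaginary part
\[
\frac\pi2\,(a\cdot\eps),
\]
which is non-zero by \eqref{eq:generic}. So this factor does not vanish, and its argument
changes by less than $\pi$ in absolute value between $\mathrm iR$ and $-\mathrm iR$. On the
semicircle, we can take continuous branches with $\xi_i=\ln R+O(1)$. The factor belonging to
$\eps$ is then $(a\cdot\eps)\ln R+O(1)$. For large $R$ it does not vanish, and its argument
changes by $o(1)$ as $R\to\infty$.

The total change of $\arg P$ is thus at most $2^m\pi+o(1)$. By the argument principle, $P$
has at most $2^{m-1}+o(1)$ zeros in the half-disc. Letting $R\to\infty$ gives the bound
$2^{m-1}=2^n$.
\end{proof}

\subsection{Soft-Plus with One Extra Neuron}

\begin{proof}[Proof of Theorem~\ref{th:exact}(c)]
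Let $m=n+1$ and $\alpha_i=a_i/c_i>0$. After a small change of the $c_i$, the $\alpha_i$ are
distinct. The derivative $\sigma'(z)=1/(1+e^{-z})$ is a bijection onto $(0,1)$. By
\eqref{eq:dual}, the critical points therefore correspond to the zeros of
\[
G(t)=\sum_{i=1}^ma_i\ln\frac{\alpha_it}{1-\alpha_it}-\beta
\qquad\text{in } I=\bigl(0,1/\max_i\alpha_i\bigr).
\]
We have $tG'(t)=\sum_ia_i/(1-\alpha_it)$. If exactly $m'\geq1$ of the $a_i$ are non-zero,
this is a non-zero rational function whose numerator has degree at most $m'-1$. By Rolle's
theorem, $G$ has at most $m'$ zeros in $I$, counted with multiplicity. In particular,
$N_{\sop}(n,n+1)\leq m$.

Conversely, fix distinct $\alpha_1,\dots,\alpha_m>0$ and distinct $t_1,\dots,t_m\in I$. The
$m$ linear equations $G(t_l)=0$ have a solution $(a,\beta)\neq0$, and necessarily $a\neq0$.
By the preceding count, all $a_i$ are non-zero and all zeros $t_l$ are simple. Put
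$c_i=a_i/\alpha_i$, let the columns of $W$ be a basis of $a^\perp$, and choose $b$ with
$a\cdot b=\beta$. The resulting network has $m$ critical points. As $D$ in
\eqref{eq:gradient} is invertible, the Hessian $W^\top DW$ is singular if and only if
$D^{-1}a\in a^\perp$. Using $\sigma''=\sigma'(1-\sigma')$, we obtain at the $l$-th critical
point
\[
a^\top D^{-1}a=\sum_{i=1}^m\frac{a_i^2}{c_i\,\alpha_it_l(1-\alpha_it_l)}=G'(t_l)\neq0 .
\]
Hence, all $m=n+1$ critical points are non-degenerate.
\end{proof}

\subsection{Several Extra Neurons}

\begin{proof}[Proof of Theorem~\ref{th:several}]
The lower bound for $\tanh$ is Theorem~\ref{th:lower}. For soft-plus, split the input into
$k$ blocks of dimensions $n_1,\dots,n_k\geq\lfloor n/k\rfloor$. On the $l$-th block, use a
network with $n_l+1$ neurons and $n_l+1$ non-degenerate critical points, as provided by
Theorem~\ref{th:exact}(c). If $n_l=0$, use one constant neuron. The sum of these networks has
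$n+k$ neurons and $\prod_l(n_l+1)$ non-degenerate critical points.

For the upper bounds, the critical points of $\Phi(x)+v\cdot x$ correspond to the solutions
$z\in\R^m$ of the square system
\begin{equation}\label{eq:square}
W^\top\bigl(c_i\sigma'(z_i)\bigr)_{i=1}^m=-v,\qquad A^\top z=\beta .
\end{equation}
The kernel of its Jacobian matrix consists of the vectors $W\eta$ with $W^\top DW\eta=0$.
Non-degenerate critical points therefore give non-degenerate solutions.

For $\tanh$, substitute $y_i=\tanh z_i$, so that $\sigma'(z_i)=1-y_i^2$. Then
\eqref{eq:square} consists of $n$ polynomial equations of degree at most $2$ and $k$
equations that are linear in the functions $\artanh y_i$. Lemma~\ref{lem:rolle} with $q=k$
and $\Delta=3m$ gives the claim. For soft-plus, substitute $y_i=\tanh(z_i/2)$, so that
$\sigma'(z_i)=(1+y_i)/2$. The $n$ polynomial equations are now linear, and
Lemma~\ref{lem:rolle} applies with $\Delta=2m$.
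\end{proof}

\section{Conclusion and Outlook}

The classification in \cite{KK} shows that augmentation makes critical points possible. For
one hidden layer, we have quantified this statement. Every sigmoidal activation function
allows $2^n\binom{m-1}{n}$ non-degenerate critical points on an open set of parameters. This
is the exact maximum for $\arctan$ at every width, and for $\tanh$ with one extra neuron. The
exponential factor reflects the two branches of the inverse of $\sigma'$. For soft-plus,
whose derivative is injective, a fixed number of extra neurons creates only polynomially many
non-degenerate critical points. The qualitative theory treats these activation functions
alike, but their counts differ exponentially in the input dimension.

Three questions remain. The first is whether $N_{\tanh}(n,n+k)$ has order $2^nn^{k-1}$ for
every fixed $k\geq2$, as it does for $k=1$. The second is the exact maximum for a single
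index, for example for local minima. The third concerns deep networks, for which
Corollary~\ref{cor:deep} uses only one layer and our upper bounds do not apply.

\appendix

\section{A Khovanskii--Rolle Estimate}\label{app:rolle}

The following lemma is an instance of Khovanskii's method \cite{Khovanskii}, in the spirit of
\cite{BihanSottile}. We include the proof because we need the exponent to be the number $q$
of transcendental equations, and not the number $m$ of transcendental functions in them.

\begin{lemma}\label{lem:rolle}
Let $\Omega=(-1,1)^m$ and $0\leq q\leq m$. Let $P_1,\dots,P_{m-q}$ be real polynomials of
degrees at most $d_1,\dots,d_{m-q}\geq1$, and let $\psi_1,\dots,\psi_q$ be real linear
combinations of $\artanh y_1,\dots,\artanh y_m$. If $\Delta\geq2m+\sum_l(d_l-1)$, then for
every right-hand side the system
\[
P_l(y)=u_l\quad(l=1,\dots,m-q),\qquad \psi_j(y)=\beta_j\quad(j=1,\dots,q)
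\]
has at most $2^{q(q+1)/2}\Delta^q\prod_ld_l$ non-degenerate solutions in $\Omega$.
\end{lemma}

\begin{proof}
We use induction on $q$. The case $q=0$ is B\'ezout's theorem. Let $q\geq1$, and let $Z$ be a
finite set of non-degenerate solutions. By Lemma~\ref{lem:persist} and Sard's theorem, we may
assume that $(u,\beta_1,\dots,\beta_{q-1})$ is a regular value of
$(P,\psi_1,\dots,\psi_{q-1})$. Its preimage $\Gamma\supset Z$ is a smooth curve that is
closed in $\Omega$. Define
\[
g(y)=\prod_{i=1}^m(1-y_i^2),\qquad
J(y)=g(y)\det\frac{\partial(P,\psi)}{\partial y}(y).
\]
The denominator $1-y_i^2$ occurs only in the $i$-th column of the Jacobian matrix, and only
to the first power. Thus $J$ is a polynomial, and both $J$ and $g$ have degree at most
$\Delta$.

The signed maximal minors of the Jacobian matrix of $(P,\psi_1,\dots,\psi_{q-1})$ form a
nowhere vanishing tangent vector field on $\Gamma$. The derivative of $\psi_q$ along this
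field is $J/g$. Consider an arc of $\Gamma$ between two consecutive points of $Z$. The
function $\psi_q$ has equal values at its ends and is not constant on it, so $J$ takes both
signs in its interior. A compact component of $\Gamma$ with $e\geq1$ points of $Z$ contains
$e$ such arcs. A non-compact component with $e\geq1$ points of $Z$ contains $e-1$ such arcs,
and $g$ tends to $0$ along its ends. For all sufficiently small $\eta>0$, it follows that
\[
\#Z\leq\#\{y\in\Gamma:J(y)=\eta\}+\#\{y\in\Gamma:g(y)=\eta\}.
\]
Choose $\eta$ to be a regular value of $J|_\Gamma$ and of $g|_\Gamma$. Both sets on the right
then consist of non-degenerate solutions of a system with $q-1$ transcendental equations and
one additional polynomial equation of degree at most $\Delta$. The induction hypothesis
applies to both systems with $2\Delta$ in place of $\Delta$, and yields
\[
\#Z\leq2\cdot2^{q(q-1)/2}(2\Delta)^{q-1}\,\Delta\prod_ld_l
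=2^{q(q+1)/2}\Delta^q\prod_ld_l .\qedhere
\]
\end{proof}

\end{document}
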